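# Corners of efficient frontiers in multiobjective fractional programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Boţ, Chares and Wanka described the efficient solutions of a problem with $m$ convex–concave ratios through duals of Dinkelbach's parametric problem, and showed that four such duals have the same maximal elements under a constraint qualification. We ask which non-convex frontiers this theory can reach, that is, which surfaces occur, on compact pieces, as efficient frontiers of such problems.

We consider surfaces with bounded trade-offs that are locally $C^2$ images of polyhedral ones. For three objectives we give a necessary and sufficient condition: finitely many explicit inequalities at each corner must keep its convex and concave edges apart. For four or more objectives and generic corners, a surface occurs if and only if each tangent cone of the region above it is convex or has a convex complement. In both cases, a polyhedral surface that occurs at all occurs for linear ratios on a polytope. Finally, with three objectives every polyhedral surface of our class can be approximated within $\varepsilon$ using denominators whose range is polynomial in $1/\varepsilon$. With four or more, one forbidden generic corner forces a range of at least $\exp(c\,\varepsilon^{-1/(6m)})$.

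## 1 Introduction

In [2] and [3], Boţ, Chares and Wanka study a multiobjective problem $(P)$ whose objectives are quotients of convex by concave functions. Following Dinkelbach [5], they pass to a family of convex problems $(P_\mu)$ and apply conjugate duality to each of them. The comparison in [3] shows that, under a constraint qualification, the choice among four duals does not affect the maximal elements. It leaves open the scope of this common theory: how far from convex can the frontier of $(P)$ be?

Our aim is to answer this question for piecewise smooth frontiers with bounded trade-offs. Curvature is no obstacle, and neither are convex or concave creases taken separately. Obstructions arise only where creases of the two kinds meet.

- For three objectives, such a meeting is possible exactly when an explicit spacing condition holds (Theorem 3.3).
- For four or more objectives, it is impossible at a generic corner. This yields a complete criterion for frontiers whose corners are generic (Theorem 3.2).
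- For polyhedral frontiers, the second obstruction is far more expensive to overcome approximately than the first (Theorem 3.4).

The negative statements hold for any number of variables and need no constraint qualification. The positive ones use only affine numerators and denominators on a compact convex set.

Earlier work on these frontiers concerns connectedness ([1], [4]) and computation ([7], [11], [12]). We know of no earlier criterion of the above kind for three or more objectives. Several of our tools have classical precedents. The description of first-order behaviour by a zero-sum game goes back to Mills [9], and rescaling objectives to absorb curvature appears in Li [8]. The stabilizer argument in Proposition 3.1 is a small case of the theory of componentwise products of subspaces, see [10]. The counting step in Theorem 3.4 follows the idea used for singular sets of monotone operators in [13].

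Section 2 contains the definitions. In Section 3 we reduce the question to one bilinear inequality. We then treat frontiers on which the two kinds of creases do not meet, the case $m\ge4$, the case $m=3$, and approximation.

## 2 Preliminaries

Let $m\ge 2$. Products, quotients, powers and logarithms of vectors are taken componentwise. We write $e=(1,\dots,1)$, and $e_S$ for the $0/1$ vector of an index set $S$. A non-negative vector is *normalized* if its components sum to one.

We consider
$$
(P)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \Phi(x),\qquad \Phi(x)=\Big(\frac{f_1(x)}{h_1(x)},\dots,\frac{f_m(x)}{h_m(x)}\Big),
$$
where $\mathcal A\subseteq\mathbb R^N$ is non-empty and convex, the $f_i$ are finite and convex on $\mathcal A$, and the $h_i$ are positive and concave on $\mathcal A$. The *efficient values* are the minimal elements of $\Phi(\mathcal A)$. For $\mu\geqq0$ the intermediate problem
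$$
(P_\mu)\qquad \operatorname*{v-min}_{x\in\mathcal A}\ \big(f(x)-\mu h(x)\big)
$$
is convex. We call $(P)$ *linear fractional* if $f,h$ are affine and $\mathcal A$ is a polytope.

**Definition 2.1.** Let $U$ be a non-empty closed proper subset of $\mathbb R^m$ with $U+C=U$, where $C$ is a closed convex cone containing $\mathbb R^m_+\setminus\{0\}$ in its interior. We call $\Gamma=\operatorname{bd}U$ a *frontier* (with bounded trade-offs).

Every line parallel to $e$ meets $\Gamma$ exactly once. Differences of points of $\Gamma$ avoid $\operatorname{int}C$, so there is $c_0>0$ with
$$
\max_i\,(b_i-a_i)\ge c_0\|b-a\|\qquad(a,b\in\Gamma).\tag{1}
$$

**Definition 2.2.** A frontier is *polyhedral* if $U$ is a finite union of convex polyhedra. It is *piecewise smooth* if near each $p\in\Gamma$ one has $U=\varphi(T_p)$, where $T_p$ is a finite union of convex polyhedral cones and $\varphi$ is a local $C^2$ diffeomorphism with $\varphi(0)=p$ and $\varphi'(0)=I$.

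All frontiers below are piecewise smooth. The cone $T_p$ is the tangent cone of $U$ at $p$, and its boundary is a polyhedral frontier. We call $p$

- *convex* if $T_p$ is convex,
- *concave* if the complement of $T_p$ is convex,
- *smooth* if both hold, and *mixed* if neither holds.

The convex points and the concave points form relatively open sets, and the smooth points are dense. The normalized inner normal $n^a$ at a smooth point $a$ lies in the dual cone of $C$. Hence $\log n^a$ is bounded.

Let $L_p$ be the largest subspace with $T_p+L_p=T_p$. If $\dim L_p\ge m-2$, then $T_p$ is a half-space or a wedge, and $p$ is not mixed.

**Definition 2.3.** A point $p$ with $\dim L_p=m-3$ is a *corner*. Its *normals* are the finitely many normals at smooth points of $\operatorname{bd}T_p$. They span the three-dimensional space $W=L_p^\perp$. For $m\ge4$, the corner is *generic* if

- (G1) no non-zero vector of $W$ has three zero components;
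- (G2) $n\,e_S\notin W$ for each normal $n$ and each non-empty proper index set $S$;
- (G3) $n'n''/n\notin W$ for any three linearly independent normals $n,n',n''$.

The coordinates are $m\ge4$ linear functionals on $W$, and the failure of each condition is a proper algebraic condition on these functionals. Thus all corners of a polyhedral frontier become generic after almost every small linear change of the objective space.

Throughout, $\Omega$ is a bounded open box which meets $\Gamma$ and has its closure in $\operatorname{int}\mathbb R^m_+$.

**Definition 2.4.** The frontier is *realizable* in $\Omega$ if for each closed box $K\subset\Omega$ there is a problem $(P)$ having all points of $\Gamma\cap K$ among its efficient values. It is *linearly realizable* if $(P)$ can be chosen linear fractional.

We use the following special case of a theorem of Fort.

**Theorem 2.1** ([6]). *Let $X$ be a compact metric space and let $H:X\rightrightarrows\mathbb R^m$ have non-empty values and a compact graph. Then the following holds for all $q$ in a dense subset of $X$: if $q_k\to q$ and $h\in H(q)$, there are $h_k\in H(q_k)$ with $h_k\to h$.*

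## 3 Realizable frontiers

### 3.1 Primal–dual certificates

For vectors $\lambda^a,h^a$ attached to points $a\in\Gamma$ we put
$$
D(a,b)=\langle\lambda^a h^b,\ b-a\rangle .
$$

**Definition 3.1.** A *certificate* on a compact set $\Sigma\subseteq\Gamma$ is a compact set of triples $(a,\lambda^a,h^a)$ with $a\in\Sigma$ and $\lambda^a,h^a>0$, containing at least one triple for each $a\in\Sigma$, such that $D(a,b)\ge0$ for any two triples. It is *polyhedral* if it is a finite union of sets $\sigma\times\{\lambda\}\times\{h\}$ with $\sigma$ a polytope.

**Lemma 3.1.** *Let $p\in\Gamma$. Some neighbourhood of $p$ in $\Gamma$ carries a certificate in each of the following cases.*

*(a) On a dense subset $Y$ of a neighbourhood of $p$ there are vectors $0\ne\lambda^a\geqq0$ and $h^a>0$ with $D\ge0$.*

*(b) $p\in\Omega$ and $\Gamma$ is realizable in $\Omega$.*

*Proof.* (a) Normalize all vectors and fix an index $j$. For small $t>0$, intersect $\Gamma$ with the lines $p\pm te_{\{j\}}+\mathbb Re$. By (1) and density, we obtain $p^+,p^-\in Y$ such that $p^+-p$ and $p-p^-$ are positive in component $j$ and negative in all others.

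For $a$ near $p$, the inequality $D(a,p^+)\ge0$ bounds $\lambda^a_j$ below by a positive constant. The same argument at other points shows that all $\lambda^a$ are positive. Then $D(p^-,a)\ge0$ bounds $h^a_j$ below near $p$. The closure of the set of triples over a small neighbourhood is therefore a certificate.

(b) For $a\in\Gamma$ near $p$, choose $x^a$ with $\Phi(x^a)=a$ and put $h^a=h(x^a)$. The convex set $(f-ah)(\mathcal A)+\mathbb R^m_+$ misses $-\operatorname{int}\mathbb R^m_+$. Separation gives $0\ne\lambda^a\geqq0$ with
$$
\langle\lambda^a,f(x)-a\,h(x)\rangle\ge0\qquad(x\in\mathcal A).\tag{2}
$$
Taking $x=x^b$ gives $D(a,b)\ge0$, and (a) applies. ∎

Inequality (2) is the information common to the duals compared in [3]. It holds for the weight vector of every dual feasible element with value $0$ at $\mu=a$. The next lemma shows that this information already decides realizability.

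**Lemma 3.2.** *If $\Sigma\neq\emptyset$ carries a certificate, then all its points are efficient values of a problem $(P)$ with affine $f,h$ and compact $\mathcal A$. For a polyhedral certificate, $(P)$ is linear fractional. If $\Sigma=\Gamma\cap K$ for a closed box $K$, there are no other efficient values.*

*Proof.* Let $\mathcal A\subset\mathbb R^{2m}$ be the convex hull of the points $(b\,h^b,h^b)$, and let $\Phi(u,v)=u/v$. Each $a\in\Sigma$ is a value. It is efficient because $\langle\lambda^a,u-av\rangle\ge0$ on $\mathcal A$ and $\lambda^a>0$.

In the last case $\Phi(\mathcal A)\subseteq K$. Moving towards the upper or the lower vertex of $K$ shows that each point of $K$ is comparable with a point of $\Gamma\cap K$. Hence no other value is efficient. ∎

A *rescaling* multiplies $h^a_i$ and divides $\lambda^a_i$ by $\psi_i(a_i)$, where the $\psi_i$ are positive and non-decreasing. It adds to $D(a,b)$ the sum
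$$
\sum_i\lambda^a_ih^b_i\Big(\frac{\psi_i(b_i)}{\psi_i(a_i)}-1\Big)(b_i-a_i),\tag{3}
$$
all of whose terms are non-negative.

**Lemma 3.3.** *Let $K$ be a closed box. Let vectors $\lambda^a,h^a$ with bounded logarithms be given on a dense subset of a neighbourhood of $\Gamma\cap K$ in $\Gamma$.*

*(a) If $D(a,b)\ge-O(\|b-a\|^2)$ near each point of $\Gamma\cap K$, then $\Gamma\cap K$ carries a certificate.*

*(b) If $\Gamma$ is polyhedral, the vectors are constant on the cells of a finite polyhedral subdivision, and $D\ge0$ near each point of $\Gamma\cap K$, then there is a polyhedral certificate.*

*Proof.* Pass to the closure of the set of triples and restrict it to $\Gamma\cap K$.

(a) By compactness the estimate holds for all pairs. Rescale with $\psi_i(t)=\exp(\tau t)$. By (1), one term of (3) is at least a fixed positive multiple of $\tau\|b-a\|^2$. It remains to take $\tau$ large.

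(b) There is $\delta>0$ such that $D(a,b)\ge0$ for $\|b-a\|\le\delta$. Rescale with $\psi_i(t)=R^{\lfloor t/(c_0\delta)\rfloor}$. For the other pairs, one term of (3) is at least a fixed positive multiple of $(R-1)\|b-a\|$. Take $R$ large and pass to the closure. ∎

Given a certificate near $p$, let $\Lambda(p)$ and $H(p)$ be the sets of normalized vectors $\lambda$ and $h$ occurring at $p$.

**Lemma 3.4.** *For each $y\in\operatorname{bd}T_p$ there are $\lambda^y\in\Lambda(p)$ and $h^y\in H(p)$ with*
$$
\langle\lambda h^y,y\rangle\ \ge\ 0\ \ge\ \langle\lambda^yh,y\rangle\qquad(\lambda\in\Lambda(p),\ h\in H(p)).\tag{4}
$$

*Proof.* Put $a_k=\varphi(y/k)$. Multiply $D(p,a_k)\ge0$ and $D(a_k,p)\ge0$ by $k$, and pass to a convergent subsequence of triples at the $a_k$. ∎

### 3.2 Frontiers without mixed points

Consider an open set of non-mixed points, and positive vectors with $\lambda^ah^a=n^a$ at its smooth points, with locally bounded logarithms. We call this pair *regular* if $h$ is Lipschitz near every convex point and $\lambda$ is Lipschitz near every concave point. On a polyhedral frontier we call it *standard* if the same holds with "constant" in place of "Lipschitz".

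Such pairs exist locally: take $h=e$ near a convex point and $\lambda=e$ near a concave one. Regular pairs can be glued by applying a Lipschitz partition of unity to $\log h$. Standard pairs are locally unique up to the change $(\lambda,h)\mapsto(\lambda/g,gh)$ with a constant vector $g>0$. They can therefore be continued along paths, and they exist globally on simply connected sets.

**Theorem 3.1.** *If $\Gamma\cap\Omega$ contains no mixed point, then $\Gamma$ is realizable in $\Omega$. If $\Gamma$ is also polyhedral, it is linearly realizable in $\Omega$.*

*Proof.* In a chart, let $a=\varphi(y)$ be smooth, let $b=\varphi(z)$, and let $n_0^y$ be the normal of the cone at $y$. Taylor's formula gives
$$
\langle n^a,b-a\rangle=c\,\langle n_0^y,z-y\rangle+O(\|b-a\|^2),\qquad c=c(y)>0.\tag{5}
$$
Take a regular pair. Near a convex point, $D(a,b)=\langle n^a,b-a\rangle+O(\|b-a\|^2)$, and the first term on the right of (5) is non-negative. Near a concave point, $D(a,b)=\langle n^b,b-a\rangle+O(\|b-a\|^2)$, and we use (5) with $a,b$ exchanged. In both cases $D(a,b)\ge-O(\|b-a\|^2)$. Lemmas 3.3(a) and 3.2 give the first assertion.

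For a standard pair all error terms vanish. By Lemma 3.3(b), it suffices to show that $\Gamma\cap\Omega$ is simply connected. Map $\Omega$ onto $\mathbb R^m$ by a componentwise increasing homeomorphism. The image of $\Gamma\cap\Omega$ has no two comparable points and meets every line parallel to $e$. It is therefore a Lipschitz graph over $e^\perp$. ∎

### 3.3 Four or more objectives

**Lemma 3.5.** *Every neighbourhood of a mixed point contains a mixed corner.*

*Proof.* Let $T$ be a mixed tangent cone with lineality space $L$ of codimension $d+1\ge4$. We show that $\operatorname{bd}T\setminus L$ contains a mixed point. Such a point has a larger lineality space and can be taken arbitrarily close to $0$, so the lemma follows by induction.

Suppose there is none. Modulo $L$, the cone $T$ is the epigraph of a positively homogeneous piecewise linear function $v$ on $\mathbb R^d$, which is locally convex or locally concave at each non-zero point. Define $v_+$ locally, up to a linear function, as $v$ in the first case and $0$ in the second. Since $\mathbb R^d\setminus\{0\}$ is simply connected, these definitions glue to a positively homogeneous function. Both $v_+$ and $v_-=v_+-v$ are locally convex away from $0$, hence convex. At every non-zero point one of them is locally linear. Neither is linear, because $T$ is mixed.

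Let $Z$ be the union of the boundaries of the maximal linearity cones of $v_+$, with $0$ removed. Each such punctured boundary is connected, since $d\ge3$, and the cones are linked through common facets. So $Z$ is connected. It must lie in the interior of one linearity cone of $v_-$, and thus in an open half-space.

The complementary closed half-space, with $0$ removed, then lies in the interior of one linearity cone of $v_+$. This convex cone is all of $\mathbb R^d$, a contradiction. ∎

**Proposition 3.1.** *For $m\ge4$, no neighbourhood of a mixed generic corner carries a certificate.*

*Proof.* Suppose that one does. Near the corner, the manifold $F=\varphi(L_p)$ consists of mixed generic corners, and its tangent space at $q$ is $L_q$. Move $p$ to a point of $F$ provided by Theorem 2.1 for the map $H$. Write $\Lambda,H,T,L,W$ for the objects at this point.

Let $\lambda\in\Lambda$ and $h\in H$. Approach $p$ within $F$ in a direction $x\in L$, using triples whose last components tend to $h$. The inequality $D\ge0$ gives $\langle\lambda h,x\rangle\ge0$. The same holds for $-x$, so
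$$
\lambda h\in W\qquad(\lambda\in\Lambda,\ h\in H).\tag{6}
$$

If $H=\{h\}$, then (4) gives $T=\{y:\langle\lambda h,y\rangle\ge0\ \forall\lambda\in\Lambda\}$, which is convex. Similarly, $p$ is concave if $\Lambda$ is a singleton. Thus both sets have at least two elements.

Suppose that $\operatorname{span}\Lambda$ has dimension at least three. By (6), $h\cdot\operatorname{span}\Lambda=W$ for each $h\in H$. For distinct $h,h'\in H$, multiplication by the non-constant vector $h'/h$ therefore preserves $W$. So does multiplication by any polynomial in $h'/h$, in particular by $e_S$ for a level set $S$ of $h'/h$. This contradicts (G2). The same argument applies to $H$.

Consequently the convex hulls of $\Lambda$ and $H$ are proper segments $[\lambda^1,\lambda^2]$ and $[h^1,h^2]$. Consider the matrix game
$$
M(y)=\big(\langle\lambda^jh^k,y\rangle\big)_{j,k=1,2},
$$
in which the row player minimizes. By (4), its value is zero on $\operatorname{bd}T$. The value increases strictly in the direction $e$, so $T$ is the set where it is non-negative. Together with (6), this gives $\ker M=L$.

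We claim that each normal $n$ is proportional to one of the products $\lambda^jh^k$. Otherwise there is a relatively open subset of $n^\perp$, contained in $\operatorname{bd}T$, on which no entry of $M(y)$ vanishes. A game of value zero without zero entries has no pure optimal strategy. Hence on this subset $M(y)$ has positive left and right null vectors. It follows that $\det M$ vanishes on all of $n^\perp$.

So $M(n^\perp)$ is a two-dimensional space of matrices of rank at most one. Such a space has a common left or a common right null vector, which here is positive. In the right-hand case there is $\bar h>0$ such that both $\lambda^1\bar h$ and $\lambda^2\bar h$ are proportional to $n$. This forces $\lambda^1=\lambda^2$. The left-hand case forces $h^1=h^2$. The claim follows.

After relabelling, three independent normals $n,n',n''$ are proportional to $\lambda^1h^1,\lambda^1h^2,\lambda^2h^1$. Then $n'n''/n$ is proportional to $\lambda^2h^2\in W$, contradicting (G3). ∎

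**Theorem 3.2.** *Let $m\ge4$, and let $\Gamma$ be a piecewise smooth frontier whose corners in $\Omega$ are generic. Then $\Gamma$ is realizable in $\Omega$ if and only if every point of $\Gamma\cap\Omega$ is convex or concave. For polyhedral $\Gamma$ this is also equivalent to linear realizability.*

*Proof.* Necessity follows from Lemmas 3.1 and 3.5 and Proposition 3.1. Sufficiency is Theorem 3.1. ∎

**Example 3.1.** Let $m=4$, $n=(1,1,1,1)$, $n'=(1,2,3,5)$, $n''=(2,5,10,26)$, $p\in\Omega$, and
$$
U=p+\big\{y:\ \max\{\langle n,y\rangle,\ \min\{\langle n',y\rangle,\langle n'',y\rangle\}\}\ge0\big\}.
$$
Then $p$ is a mixed corner with $W=d^\perp$, where $d=(-3,8,-6,1)$. No component of $d$ vanishes, and no non-empty proper subsum of $nd$, $n'd$ or $n''d$ vanishes. The inner products of $d$ with $n'n''/n$, $nn''/n'$ and $nn'/n''$ are $24$, $-4/5$ and $6/65$. The corner is therefore generic. Thus already the union of a half-space and a convex wedge can fail to be realizable.

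### 3.4 Three objectives

Let $m=3$. Corners are now isolated. At a corner $p$, the coordinate planes meet $\operatorname{bd}T_p$ in six *coordinate rays*, which divide it into six open *sectors*. In each sector, two coordinates $i<j$ have the same sign. We call the sector *positive* or *negative* according to this sign.

An *edge* is a ray of non-smooth points of $\operatorname{bd}T_p$. For an edge $d$ inside a sector, with adjacent normals $n,n'$, define its *position* and its *bend* by
$$
\rho(d)=\log\frac{d_j}{d_i},\qquad \beta(d)=\Big|\log\frac{n'_j}{n'_i}-\log\frac{n_j}{n_i}\Big| .
$$
We use the same position $\rho$ for all points of the sector. Convex edges in positive sectors and concave edges in negative sectors are *active*. The other edges inside sectors are *passive*.

**Definition 3.2.** The corner satisfies the *spacing condition* if, for every active edge $d$ and passive edge $d'$ in the same sector,
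$$
|\rho(d)-\rho(d')|\ \ge\ \sum_{d''}\beta(d''),\tag{S}
$$
where $d''$ runs over the active edges between $d$ and $d'$, including $d$.

**Theorem 3.3.** *A piecewise smooth frontier in $\mathbb R^3$ is realizable in $\Omega$ if and only if all its corners in $\Omega$ satisfy the spacing condition. For a polyhedral frontier this is also equivalent to linear realizability.*

We shall use the following *reflection*. Replace $U$ by the closure of the complement of $-U$, replace $a$ by $-a$, and exchange $\lambda$ and $h$. This preserves certificates and (S). It exchanges convex with concave edges, and positive with negative sectors.

*Proof of necessity.* By Lemma 3.1, we have (4) at the corner. By reflection and permutation, it suffices to treat the sector $y_1,y_2>0>y_3$. Scale all vectors $\lambda,h,n$ to have third component $1$, and put
$$
\ell(y)=\log\frac{\lambda^y_2}{\lambda^y_1},\qquad u(y)=\log\frac{h^y_2}{h^y_1},\qquad \gamma(y)=\log\frac{n^y_2}{n^y_1}.
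$$
Here $\lambda^y$ and $h^y$ are any vectors satisfying (4), and they may be chosen independently.

Let $\rho(a)<\rho(b)$, and scale $a,b$ so that $a_3=b_3$. Then $a_1>b_1$ and $a_2<b_2$. From (4) we get $D(a,b)\ge0$ and $D(b,a)\ge0$, that is,
$$
\ell(b)+u(a)\ \le\ \log\frac{a_1-b_1}{b_2-a_2}\ \le\ \ell(a)+u(b).\tag{7}
$$
Thus $u-\ell$ is non-decreasing in $\rho$ for all choices. Outside countably many rays, $u$ and $\ell$ are therefore uniquely determined and, by compactness, continuous. We work with these rays. Between consecutive edges the middle term of (7) equals $\gamma$, so $u+\ell=\gamma$. Hence $u$ does not decrease there, and $\ell$ does not increase.

At an edge $d$, take limits $\lambda^\pm,h^\pm$ from the two sides. By (4), all four combinations satisfy $\lambda_1h_1d_1+\lambda_2h_2d_2=-d_3$. The $2\times2$ matrix of these numbers is singular, which gives
$$
d_1d_2\,(\lambda_1^-\lambda_2^+-\lambda_2^-\lambda_1^+)(h_1^-h_2^+-h_2^-h_1^+)=0.
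$$
So one of $\ell,u$ has no jump. The function $\gamma$ drops by $\beta(d)$ at a convex edge and rises by $\beta(d)$ at a concave one. Since $u-\ell$ cannot drop, it is $\ell$ that drops in the first case and $u$ that rises in the second.

Put $s=\exp(\rho+\ell)$. By (4), $h^y$ maximizes $h_1+s(y)h_2$ over $H(p)$. Let $d'$ be concave, with limits $h^\pm$, and let $\rho(a)<\rho(d')$. If $s(a)>s(d')$, comparison of the two maximizers gives $h_2^a\ge h_2^+$ and $h^a_1\le h_1^+$. This is impossible, because $u$ is non-decreasing and rises strictly at $d'$. Hence
$$
\rho(d')-\rho(a)\ \ge\ \ell(a)-\ell(d').
$$
The right-hand side is at least the sum of the bends of the convex edges between $a$ and $d'$. Letting $a$ approach a convex edge from below gives (S). Edges beyond $d'$ are treated in the same way, using $h^-$. ∎

For sufficiency we need one more operation. A pair continued once around a corner $p$ may return as $(\lambda/g,gh)$, with a constant vector $g=g_p$. Each curve $\Gamma\cap\{a_i=p_i\}$ consists of two branches issuing from $p$. To *cut at $p$* means to multiply $h_i$, and divide $\lambda_i$, by a fixed factor whenever a branch is crossed in the direction of increasing $a_i$. The factor is $R$ on one branch and $Rg_i^{\pm1}$ on the other, with the sign chosen so that a full turn contributes $1/g_i$ to $h_i$.

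Cutting makes the pair single-valued around $p$. For large $R$, it acts as a rescaling near every other point.

**Lemma 3.6.** *Let $p$ satisfy (S), and cut a standard pair on $\operatorname{bd}T_p\setminus\{0\}$ at $0$. On a coordinate ray, admit the limit of the standard pair from either side, combined with the cut factor of either side. Then, for large $R$ and all $a,b$,*
$$
\langle\lambda^ah^b,b\rangle\ \ge\ 0\ \ge\ \langle\lambda^ah^b,a\rangle.\tag{8}
$$

*Proof.* First let $a,b$ lie in one closed sector and carry its cut factor. As before, take the sector $(+,+,-)$ and third components equal to $1$. Put
$$
t(y)=\frac{h^y_2y_2}{h^y_1y_1},\qquad s(y)=\frac{\lambda^y_2y_2}{\lambda^y_1y_1},
$$
with values in $[0,\infty]$. As $\rho$ increases through a convex edge $d$, the vector $(\lambda_1,\lambda_2)$ changes by a positive multiple of $(h_2d_2,-h_1d_1)$. At a concave edge, $(h_1,h_2)$ changes by a positive multiple of $(-\lambda_2d_2,\lambda_1d_1)$. This includes edges on the two boundary rays. In particular, $t$ and $\lambda_1$ are non-decreasing.

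Let $a$ come after $b$. Since $\langle\lambda^bh^b,b\rangle=0$, the number $\langle\lambda^ah^b,b\rangle$ is a sum over the convex edges $d$ between them. Each term has the sign of $t(d)-t(b)$ and is non-negative. If $a$ comes before $b$, both the increments and these differences change sign. This proves the first inequality.

Similarly, for $b$ after $a$, the number $\langle\lambda^ah^b,a\rangle$ is a sum over concave edges $d$ of terms with the sign of $s(a)-s(d)$. Condition (S) says precisely that $s\le s(d)$ before each concave edge $d$ and $s\ge s(d)$ after it. This proves the second inequality, in either order.

For general $a,b$, reflection reduces the task to the first inequality. By linearity, we need only check finitely many pairs, with $b$ on an edge or a coordinate ray. On a coordinate ray $\{y_i=0\}$, the quotient of the other two components of $h$, and also of $\lambda$, is the same for all admitted values. Such a point $b$ may therefore be counted in either adjacent sector.

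Let $\sigma$ be the sign vector of the sector of $a$. The $i$-th term of $\langle\lambda^ah^b,b\rangle$ carries a factor $R$ if $b_i>0>\sigma_i$, and a factor $1/R$ if $b_i<0<\sigma_i$. Otherwise it does not depend on $R$. If a factor $R$ occurs, the sum is positive for large $R$. If neither factor occurs, $b$ lies in the closed sector of $a$, which was treated above.

In the remaining case we may assume that $\sigma=(+,+,-)$, $b_1>0$, $b_2<0$ and $b_3\le0$. The sum tends to $\lambda^a_1h^b_1b_1+\lambda^a_3h^b_3b_3$. Let $z$ lie on the ray separating the sectors $(+,+,-)$ and $(+,-,-)$. Inequality (8) in the latter sector, together with $b_2<0$, gives
$$
\lambda^z_1h^b_1b_1+\lambda^z_3h^b_3b_3>0 .
$$
The monotonicity noted above gives $\lambda^a_1/\lambda^a_3\ge\lambda^z_1/\lambda^z_3$. Hence the limit is positive. ∎

*Proof of sufficiency in Theorem 3.3.* Fix a closed box $K\subset\Omega$.

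First let $\Gamma$ be polyhedral. Continue a standard pair over the complement of its finitely many corners, and cut at all of them. Since $\Gamma$ is a topological plane, the result is single-valued. Near a non-corner it is a rescaled standard pair, so $D\ge0$ there. Near a corner in $K$ it is a rescaling of the pair in Lemma 3.6, so $D\ge0$ by (8). Lemmas 3.3(b) and 3.2 give linear realizability.

Now let $\Gamma$ be piecewise smooth. At a corner $p$, let $(\lambda_0,h_0)$ be a many-valued standard pair of the tangent cone, with normals $n_0$. The function $\nu(y)=\log n^{\varphi(y)}-\log n_0^y$ is Lipschitz on each flat piece and is $O(\|y\|)$. Choose a function $\omega$, homogeneous of degree zero and Lipschitz on the unit sphere, which is $0$ near the convex edges and $1$ near the concave ones. For $a=\varphi(y)$ put
$$
h^a=h_0^y\exp(\omega\nu),\qquad \lambda^a=\lambda_0^y\exp\big((1-\omega)\nu\big).\tag{9}
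$$
This is a many-valued regular pair. Its exponents are $O(\|y\|)$ and uniformly Lipschitz on the flat pieces.

We join the pairs (9) belonging to the finitely many corners near $K$. Let $\theta_p$ be the polar angle about $p$ in the projection onto $e^\perp$. Subtract $\sum_p\theta_p\log g_p/(2\pi)$ from $\log h$, glue the resulting single-valued regular pairs with local ones at the other points, and add the sum back. Then cut at each of these corners. The resulting pair is single-valued, and near a non-corner it is a rescaled regular pair. By Lemma 3.3(a), it remains to prove $D(a,b)\ge-O(\|b-a\|^2)$ near a corner $p\in K$. Cuts from other corners only increase $D$ there.

Let $a=\varphi(y)$ and $b=\varphi(z)$. Suppose that the angle between $y$ and $z$ is smaller than a suitable constant. Then both lie in a thin cone which is flat, or surrounds a convex edge and has $\omega=0$, or surrounds a concave edge and has $\omega=1$. On its image, cutting is a rescaling. The estimate follows from (5), with a uniform constant.

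Otherwise $\|y\|+\|z\|=O(\|b-a\|)$. If $a-p$ and $y$ have the same signs, put $\bar y=y$. If not, $y$ is within $O(\|y\|^2)$ of a coordinate ray, and we let $\bar y$ be the nearest point of that ray. In both cases $a-p=\bar y+O(\|y\|^2)$, and the vectors at $a$ differ by $O(\|y\|)$ from values admitted at $\bar y$ in Lemma 3.6. The same holds for $b$. By (8),
$$
D(a,b)\ \ge\ -O\big((\|y\|+\|z\|)^2\big)=-O(\|b-a\|^2).
$$
Lemma 3.2 completes the proof. ∎

**Example 3.2.** For $0<\alpha<1$ and $p\in\Omega$, let
$$
U=p+\big\{y:\ 2y_1+2y_2+y_3+\max\{0,\min\{y_2-\alpha y_1,\ y_1-\alpha y_2\}\}\ge0\big\}.
$$
All three edges lie in the sector $(+,+,-)$. The concave ones have positions $\pm\log\alpha$. The convex one has position $0$ and bend $2\log\frac3{2-\alpha}$. Condition (S) reads $(2-\alpha)^2\ge9\alpha$. The frontier is therefore realizable exactly when
$$
\alpha\le\frac{13-3\sqrt{17}}2\approx0.315 .
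$$
Replacing $y_3$ by $y_3+y_4$ and repeating the third components of a certificate gives a realizable mixed corner in $\mathbb R^4$. So genericity cannot be omitted from Theorem 3.2.

### 3.5 Approximate realizations

**Definition 3.3.** A problem $(P)$ is an *$\varepsilon$-realization* if, for every $a\in\Gamma\cap\Omega$, some feasible $x$ satisfies $\Phi(x)\leqq a+\varepsilon e$ and none satisfies $\Phi(x)<a-\varepsilon e$. We denote by $\kappa(\varepsilon)$ the infimum of all $\kappa$ for which there is an $\varepsilon$-realization with $1\le h_i\le\kappa$ on $\mathcal A$ for all $i$.

**Theorem 3.4.** *Let $\Gamma$ be a polyhedral frontier. There are constants $M,c>0$, depending on $\Gamma$ and $\Omega$, such that the following holds for all small $\varepsilon$.*

*(a) If $m=3$, then $\kappa(\varepsilon)\le\varepsilon^{-M}$, and linear fractional problems suffice.*

*(b) If $m\ge4$ and $\Omega$ contains a mixed generic corner, then $\kappa(\varepsilon)\ge\exp\big(c\,\varepsilon^{-1/(6m)}\big)$.*

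*Proof of (a).* Work in a closed box containing $\operatorname{cl}\Omega$ in its interior. Cut a standard pair at all corners. Without assuming (S), we still have $D\ge0$ near every non-corner. Let $d(a)$ be the minimum of $1$ and the distance from $a$ to the corners. The pair is conical near each corner, so compactness gives $\delta>0$ with $D(a,b)\ge0$ whenever $\|b-a\|\le\delta d(a)$.

Remove the open cubes of side $\varepsilon$ centred at the corners. Using geometric progressions around their coordinates, choose a set $Z\subset\mathbb R$ of $O(\log(1/\varepsilon))$ points which meets $(a_i,a_i+c_0\delta d(a))$ for every remaining $a$ and every $i$. Rescale by a step function that is multiplied by a large constant at each point of $Z$. As in Lemma 3.3(b), a constant independent of $\varepsilon$ gives a polyhedral certificate on the remaining set.

Every point of $\Gamma\cap\Omega$ is within $\varepsilon$ of that set in the maximum norm. Lemma 3.2 therefore gives an $\varepsilon$-realization, whose denominators have range $\exp(O(|Z|))$.

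*Proof of (b).* We show that a smaller range would produce a certificate on the tangent cone. Write points relative to the corner. Let $T,L,W$ be its data and $G=\operatorname{bd}T$. In a fixed ball, $\Gamma$ coincides with $G$.

If the assertion fails, there is a sequence of realizations with $\varepsilon\to0$ and $\Delta^{2m}r\to0$, where $\Delta=\log(\kappa/\varepsilon)$ and $r=\varepsilon^{1/3}$. Choose $\eta\to0$ so slowly that
$$
\vartheta=(\Delta/\eta)^{2m}\,r/\eta\to0 .
$$

Separation, as in (2), gives $h^a\in[1,\kappa]^m$ and $\lambda^a\geqq0$ with largest component $1$, such that $\langle\lambda^ah^b,b-a+2\varepsilon e\rangle\ge0$. Raise all components of $\lambda^a$ to at least $\varepsilon/\kappa$, and let $w(a,b)$ be the normalization of $\lambda^ah^b$. Then
$$
\langle w(a,b),b-a\rangle\ge-O(\varepsilon).\tag{10}
$$

*Step 1: a counting estimate.* Fix a subspace $E$ and vectors $z,z'$. Among the $x\in E$ for which $w_x=w(x+z,x+z')$ is defined, call $x$ *bad* if the projection of $w_x$ onto $E$ has norm greater than $\sqrt\eta$.

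Round $\log\lambda^{x+z}$ and $\log h^{x+z'}$ to multiples of $\eta$. This splits the bad points into $O((\Delta/\eta)^{2m})$ classes. If $x_0,x,x'$ belong to one class, then (10), applied in both orders, gives
$$
|\langle w_{x_0},x'-x\rangle|\le O\big(\eta\|x'-x\|+\|z'-z\|+\varepsilon\big).
$$
So the closure of the class meets each line parallel to the projection of $w_{x_0}$ in a set of diameter $O((\|z'-z\|+\varepsilon)/\sqrt\eta)$. By Fubini's theorem, the bad points lie in a closed subset of $E$ of measure
$$
O\big(\vartheta\,(\|z'-z\|+\varepsilon)/r\big).\tag{11}
$$

*Step 2: passage to the limit.* Apply (11) with $z=z'=0$ and $E=n^\perp$, for each normal $n$. This gives an exceptional set $B\subset G$ of measure $O(\vartheta r^2)$. Since $L$ has codimension two in $G$, the measure of $\{x\in L:x+ry\in B\}$ has integral $O(\vartheta)$ over $y\in G$, $\|y\|<1$. Along a subsequence it tends to zero for almost every $y$. Choose a countable set $Y$ of such smooth points, dense in this part of $G$.

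For $y,y'\in Y$, apply (11) with $E=L$, $z=ry$ and $z'=ry'$. The exceptional set has measure $O(\vartheta)$. As $\dim L\ge1$, a diagonal argument gives points $x=x_\varepsilon$ in a small fixed ball of $L$ which eventually avoid each of these countably many exceptional sets. Along a further subsequence, all limits
$$
\bar w(y,y')=\lim w(x+ry,\ x+ry')
$$
exist. Since $\varepsilon/r\to0$, they satisfy
$$
\bar w(y,y')\in W,\qquad \bar w(y,y)=n^y,\qquad \langle\bar w(y,y'),y'-y\rangle\ge0.\tag{12}
$$

*Step 3: the limits are positive.* Put $u^y=\log h^{x+ry}$. Before the limit, the vector $w$ is proportional to $(n^y+o(1))\exp(u^{y'}-u^y)$. Hence $\bar w(y,y')>0$ exactly when $u^{y'}-u^y$ stays bounded modulo $\mathbb Re$. This defines an equivalence relation on $Y$.

For inequivalent points, $\bar w(y,y')$ and $\bar w(y',y)$ have disjoint supports. By (G1), each support has at least $m-2$ elements. This is impossible for $m\ge5$.

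Let $m=4$, and suppose that inequivalent points exist. The supports are then complementary pairs $S,S^c$, and $u^{y'}-u^y=te_S+O(1)$ modulo $\mathbb Re$, with $t\to\infty$. The three partitions into pairs give independent directions modulo $\mathbb Re$. Comparison with a third point therefore shows that all inequivalent points use the same partition. By (G1), the normalized vectors $w^1,w^2\in W$ with these supports are unique. By (12), points $y,y'$ are equivalent whenever both $\langle w^k,y'-y\rangle$ are positive.

By (G2), no normal $n$ lies in the span of $w^1,w^2$. So $n^\perp$ contains a direction on which both are positive. It follows that the equivalence class is locally constant near smooth points of $G$.

Suppose that the two sides of a crease of $G$ belonged to different classes. Then (12) would make both $w^1$ and $w^2$ orthogonal to the crease. They would span its orthogonal complement, which contains a normal, again contradicting (G2). The part of $G\setminus L$ in the unit ball is connected, so there is only one class.

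Finally, fix $y_0\in Y$ and put $\lambda^y=\bar w(y,y_0)$ and $h^y=\bar w(y_0,y)/n^{y_0}$. These vectors are positive, and $\lambda^yh^{y'}$ is proportional to $\bar w(y,y')$. By (12) and Lemma 3.1(a), $G$ carries a certificate near $0$. This contradicts Proposition 3.1. ∎

To summarize, a piecewise smooth frontier with bounded trade-offs is realizable with three objectives exactly when its corners satisfy (S). With four or more objectives and generic corners, it is realizable exactly when its convex and concave creases do not meet. We have not classified the non-generic corners for $m\ge4$, and we do not claim that the exponent in Theorem 3.4(b) is sharp.
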